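# Optimally Combining Classifiers Against Hard Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balsubramani and Freund solved the transductive classifier aggregation game against an adversary who may play fractional labels. We study the game in which the labels must be $\pm1$. With $p\le n$ classifiers, $n$ examples, and error bounds that are loose by order $s$ mistakes, their predictor is minimax optimal for this game up to $O(\sqrt p/s)$. This rate is tight, and no polynomial-time predictor improves it by more than a constant factor unless P = NP. When the bounds need not be loose, there is a sharp threshold at $p\sim2\ln n/\ln\ln n$. Below it, their predictor is asymptotically optimal. Above it, their predictor can err on almost half of the examples even though almost every label is determined.

**Keywords:** Ensemble aggregation, transductive, minimax, discrepancy

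## 1. Introduction

Consider an ensemble of $p$ binary classifiers and a set of $n$ unlabeled examples. We see every prediction, and we know a bound on the number of mistakes each classifier makes on these examples. We wish to predict the labels with the smallest worst-case error.

Balsubramani and Freund (2015a) formulated this task as a zero-sum game and found its equilibrium. Their adversary chooses each label from $[-1,1]$, an intermediate value being read as the mean of a random label. Such a random labeling need only obey the error bounds on average. The actual labeling obeys them outright, and the predictor can exploit this.

For a small example, take four classifiers and five examples $x_0,\dots,x_4$. Every prediction is $+1$, except that classifier $i$ predicts $-1$ on $x_i$. Suppose each classifier makes exactly two mistakes. This forces $z_1=\dots=z_4=u$ and $z_0+2u=1$. With fractional labels the adversary can take $u=0$ and $z_0=1$, so no predictor guarantees error below 40%, the error of a single classifier. With hard labels the only solution is $u=1$ and $z_0=-1$, so we can predict without error.

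The known theorem therefore does not show that its predictor is optimal against hard labels. In this paper we prove that stronger statement, with an error term that involves no norm of the weights and no condition number. We also prove matching lower bounds.

Section 2 fixes notation, and Section 3 states the main result and its converse. Section 4 applies it to statistical learning. Section 5 describes the threshold and treats general losses, and Section 6 treats computation. Sections 7 and 8 cover earlier work and open problems. The longer proofs are in the appendices.

## 2. Preliminaries

The ensemble's predictions form a matrix $F\in[-1,1]^{p\times n}$ with columns $\mathbf x_1,\dots,\mathbf x_n$. We call $F$ *binary* if its entries are $\pm1$. A vector $b\in\mathbb R^p$ bounds the classifiers' correlations with the labels from below. Two-sided bounds are expressed by adding negated classifiers. The fractional and hard labelings consistent with $b$ are
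$$Z=\{z\in[-1,1]^n: Fz\ge nb\},\qquad Y=Z\cap\{\pm1\}^n .$$
We always assume $Y\neq\emptyset$. A randomized prediction $g\in[-1,1]^n$ has expected error $\frac12(1-\frac1n g^\top y)$ on the labeling $y$. Vector inequalities hold coordinatewise, $\mathbf 1$ is the all-ones vector, and $y(B)=\sum_{j\in B}y_j$.

Write $F_J$ for the submatrix with columns $J$, and let
$$\rho(F)=2\max_{J\subseteq[n]}\ \min_{\chi\in\{\pm1\}^J}\|F_J\chi\|_\infty$$
be twice the hereditary discrepancy of $F$. With $\nu=\min(p,n)$, set
$$D=D(p,n)=\min\Big\{n,\ \sqrt{\nu\log_2(2p/\nu)}\Big\}.$$
Thus $D=\sqrt p$ when $p\le n$. By the theorem of Spencer (1985) and the usual reduction to at most $p$ columns (Alon and Spencer, 2016, Chapter 13), there is an absolute constant $K\ge1$ such that
$$\rho(F)\le KD\qquad\text{for all }F\in[-1,1]^{p\times n}.\tag{1}$$

## 3. The Transductive Game with Hard Labels

The relaxed game and the hard-label game have values
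$$V=\max_{g\in[-1,1]^n}\min_{z\in Z}\frac{g^\top z}n,\qquad W=\max_{g\in[-1,1]^n}\operatorname{val}(g),\quad\text{where }\operatorname{val}(g)=\min_{y\in Y}\frac{g^\top y}n .$$
By the minimax theorem,
$$V=\min_{z\in Z}\frac{\|z\|_1}n,\qquad W=\min_{z\in\operatorname{conv}Y}\frac{\|z\|_1}n .\tag{2}$$
In particular $0\le V\le W\le1$. A *relaxed optimum* is any $g^*$ attaining $V$. The result we strengthen identifies one.

**Theorem 1 (Balsubramani and Freund, 2015a).** *Let $\sigma^*$ minimize the slack function $\gamma(\sigma)=\frac1n\sum_j[\,|\mathbf x_j^\top\sigma|-1]_+-b^\top\sigma$ over $\sigma\ge0$. Then $V=-\gamma(\sigma^*)$, and clipping the coordinates of $F^\top\sigma^*$ to $[-1,1]$ gives a relaxed optimum.*

**Definition 2 (Regret and Headroom).** The *regret* of $g$ is $\operatorname{reg}(g)=W-\operatorname{val}(g)$. An instance $(F,b)$ has *headroom* $s\ge0$ if some $\bar y\in\{\pm1\}^n$ satisfies $F\bar y\ge nb+s\mathbf 1$.

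Regret is twice the excess worst-case error against hard labels. Headroom $s$ says that some labeling meets every error bound with $s/2$ mistakes to spare. Every instance has headroom $0$, and the predictor need not know $s$.

**Theorem 3 (Minimax Optimality Against Hard Labels).** *Every relaxed optimum $g^*$ has $\operatorname{reg}(g^*)\le W-V$. Moreover:*

*(i) If the instance has headroom $s>0$, then*
$$W-V\ \le\ \frac{\rho(F)}{s}\,(1-V)\ \le\ \frac{KD}{s}.$$

*(ii) If $F$ is binary, then $W-V\le 2(16p)^{p/2}/n$, whatever the headroom.*

Both bounds are sharp, the first up to a constant factor and the second in the leading term of its exponent. We read $D/0$ as $\infty$.

**Theorem 4 (Matching Lower Bound).** *For every $\varepsilon\in(0,\frac14)$ there is $c>0$ with the following property. Whenever $p\ge1/c$, $s\ge 0$ and $s+D\le cn$, there is a binary $p\times n$ instance, with $b>0$ and headroom $s$, on which every relaxed optimum has*
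$$\operatorname{reg}(g^*)\ \ge\ c\,\min\Big\{1,\ \frac Ds,\ \frac{p^{(1/2-\varepsilon)p}}n\Big\}.$$

These theorems are proved in Appendices A and B. If $p\ge(2+\delta)\ln n/\ln\ln n$ for a fixed $\delta>0$, the third term can be dropped by taking $\varepsilon$ small. Throughout the range of Theorem 4, the worst-case regret of the predictor in Theorem 1 is then
$$\Theta\big(\min\{1,D/s\}\big).$$

## 4. Bounding the Headroom

Statistical learning supplies headroom. Suppose that correlations $\hat b_i$ measured on labeled data are all within $\tau$ of the corresponding test correlations. Uniform convergence guarantees this with high probability for a suitable $\tau$. If we set $b_i=\hat b_i-2\tau$, then the true test labels witness headroom $n\tau$.

**Corollary 5.** *On this event, every relaxed optimum has regret at most*

*(a) $K\sqrt p/(n\tau)$, for $p\le n$ classifiers;*

*(b) $16\sqrt t/(n\tau)$, for any finite ensemble in which at most $t$ classifiers make a nonzero prediction on each example;*

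*(c) $C_\kappa\, n^{-1/2-1/(2\kappa)}/\tau$, for a possibly infinite binary ensemble of VC dimension at most $\kappa$, where $\kappa\ge2$ and $C_\kappa$ depends only on $\kappa$.*

*Proof.* We bound $\rho(F)$ in Theorem 3(i). Part (a) uses (1).

For (b), Guo, Fang and Lu (2026) prove that vectors of Euclidean norm at most $1$ have a signed sum of $\ell_\infty$ norm at most $3\sqrt{2\pi}<8$. Hence $\rho(F)\le16\sqrt t$.

For (c), keep one row for each prediction pattern, with the supremum of the corresponding bounds. Matoušek (1995) proves that a set system on $n$ points with shatter function $O(m^\kappa)$, $\kappa>1$, has discrepancy $O(n^{1/2-1/(2\kappa)})$. Apply this, on each subset of the examples, to the classifiers' positive sets together with the whole set. ∎

For $\tau\ge n^{-1/2}$, these bounds are $O(\sqrt{p/n})$, $O(\sqrt{t/n})$ and $O(n^{-1/(2\kappa)})$. Some restriction on the ensemble is needed. With $p=n^2$ classifiers, Theorem 4 gives instances with constant regret at the usual statistical headroom $s=\Theta(\sqrt{n\log p})$.

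## 5. Interpretation and Discussion

### 5.1 Where the Gap Comes From

A fractional adversary can label a group of examples $0$, so that the group contributes nothing to any constraint. Hard labels on the same group may be forced to move some constraint by order $D$. On its own this is a small effect.

Other classifiers can magnify it. Their constraints can require the label sum on one block of examples to be at least a multiple of the label sum on the preceding block. A chain of such requirements turns an imbalance of $D$ into one of $\Lambda D$. Headroom limits the gain $\Lambda$ to about $n/s$, and the size of determinants limits it to about $p^{p/2}$. These limits correspond to the two parts of Theorem 3.

### 5.2 A Threshold in the Ensemble Size

Without headroom, the relaxation goes from losing almost nothing to losing almost everything at a specific ensemble size.

**Theorem 6 (Sharp Threshold).** *Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large.*

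*(a) If $p\le(2-\varepsilon)\ln n/\ln\ln n$, then every binary instance has $W-V\le2n^{-\varepsilon/2}$.*

*(b) If $p\ge(2+\varepsilon)\ln n/\ln\ln n$, then there is a binary instance with $b>0$ and $W\ge1-\varepsilon$ on which $\frac1n y^\top g^*\le\varepsilon$ for every relaxed optimum $g^*$ and every $y\in Y$.*

In (b), the relaxed optima have error at least $(1-\varepsilon)/2$ on every consistent labeling. The hard-label optimum has error at most $\varepsilon/2$ on all of them.

### 5.3 General Losses and Multiple Classes

Theorem 3(i) extends beyond binary classification error. Let the labels lie in a finite set $\mathcal L$, and let the constraints be $\sum_j\phi(j,y_j)\ge nb$ with $\phi(j,y_j)\in[-1,1]^p$. Let the predictor choose $g$ from an arbitrary set and suffer loss $\ell(g,y)=\sum_j\ell_j(g,y_j)$, where $0\le\ell_j<\infty$. A fractional labeling assigns a distribution on $\mathcal L$ to each example. The constraints and the loss extend linearly, and $Y$, $Z$ and headroom are defined as before.

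**Proposition 7.** *With headroom $s>3KD$, every $g$ satisfies*
$$\Big(1-\frac{3KD}s\Big)\max_{z\in Z}\ell(g,z)\ \le\ \max_{y\in Y}\ell(g,y)\ \le\ \max_{z\in Z}\ell(g,z).$$

A solution of the relaxed game is therefore minimax against hard labels up to the factor $(1-3KD/s)^{-1}$. This factor depends neither on the loss nor on the number of classes.

## 6. Computational Issues

For small ensembles the hard-label game can be solved exactly, by writing the adversary's best response as a shortest path.

**Proposition 8.** *For binary $F$, the value $W$ and a prediction of zero regret are given by a linear program of size $(2n+1)^{O(p)}$.*

For ensembles of polynomial size, the predictor of Theorem 1 has the best worst-case regret achievable efficiently, up to a constant factor.

**Theorem 9 (Optimality Among Efficient Predictors).** *There is an absolute constant $c>0$ such that the following holds for all rational $0<\alpha<1$ and $\alpha/2<\beta<1$. Consider binary instances with $p\le n^\alpha$, $b>0$ and headroom $n^\beta$. Every relaxed optimum has regret at most $Kn^{\alpha/2-\beta}$ on these instances. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm outputs $g\in[-1,1]^n$ with regret at most $c\,n^{\alpha/2-\beta}$ on all of them.*

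## 7. Related Work

Theorem 1 was extended to specialists and to general losses by Balsubramani and Freund (2015b, 2016). Arachie and Huang (2019) and Mazzetto et al. (2021) train models against adversarial labelings. An and Dasgupta (2024) prove convergence rates under log loss, and Mazuelas, Romero and Grünwald (2023) develop an inductive minimax theory. In these formulations the constraints apply to label probabilities or expectations. That is the right model when only expectations are known. When the bounds hold for the realized labels it is a relaxation, and to our knowledge its cost has not been determined before.

Our upper bounds rest on classical tools. Rounding one binary digit at a time comes from Lovász, Spencer and Vesztergombi (1986), and unbiased versions appear in Doerr (2006) and Rothvoß (2012). Theorem 3(ii) applies the proximity theorem of Cook et al. (1986). Discrepancy has been used to find integer points in polytopes with slack (Chandrasekaran and Vempala, 2011; Gribanov, Malyshev and Pardalos, 2025), and to bound integrality gaps of random programs (Borst, Dadush and Mikulincer, 2022).

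Our main technical contribution is the construction behind Theorems 4, 6(b) and 9. It feeds a matrix of high discrepancy into the ill-conditioned matrices of Alon and Vu (1997), which build on Håstad (1994). Multiplicative chains are a familiar source of proximity lower bounds (see Berndt, Jansen and Lassota, 2020). Here the chain must also have $\pm1$ entries and prescribed headroom, and it must defeat every relaxed optimum. Theorem 9 reduces from the discrepancy problem of Charikar, Newman and Nikolov (2011).

## 8. Conclusions and Open Problems

We have determined how close slack function minimization comes to the minimax solution against hard labels. Its regret is governed by discrepancy divided by headroom, and efficient predictors cannot improve this in the worst case unless P = NP. Three questions remain.

- Theorems 3(ii) and 4 agree up to a factor $p^{o(p)}$. What happens inside the resulting threshold window?
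- Can the hard-label game be solved in polynomial time when $p=O(\log n/\log\log n)$?
- Which natural ensembles have a large gap that an efficient predictor can exploit?

## References

- N. Alon and J. Spencer. *The Probabilistic Method*, 4th ed. Wiley, 2016.
- N. Alon and V. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A*, 1997.
- S. An and S. Dasgupta. Convergence behavior of an adversarial weak supervision method. *UAI*, 2024.
- C. Arachie and B. Huang. Adversarial label learning. *AAAI*, 2019.
- A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015a.
- A. Balsubramani and Y. Freund. Scalable semi-supervised aggregation of classifiers. *NIPS*, 2015b.
- A. Balsubramani and Y. Freund. Optimal binary classifier aggregation for general losses. *NIPS*, 2016.
- S. Berndt, K. Jansen and A. Lassota. Tightness of sensitivity and proximity bounds for integer linear programs. arXiv:2010.09255, 2020.
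- S. Borst, D. Dadush and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863, 2022.
- K. Chandrasekaran and S. Vempala. Integer feasibility of random polytopes. arXiv:1111.4649, 2011.
- M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
- W. Cook, A. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Math. Programming*, 1986.
- B. Doerr. Generating randomized roundings with cardinality constraints and derandomizations. *STACS*, 2006.
- D. Gribanov, D. Malyshev and P. Pardalos. Diagonal Frobenius number via Gomory's relaxation and discrepancy. arXiv:2509.05629, 2025.
- S. Guo, E. X. Fang and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.
- J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
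- L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
- S. Mazuelas, M. Romero and P. Grünwald. Minimax risk classifiers with 0-1 loss. *JMLR*, 2023.
- A. Mazzetto, C. Cousins, D. Sam, S. Bach and E. Upfal. Adversarial multi class learning under weak supervision with performance guarantees. *ICML*, 2021.
- T. Rothvoß. The entropy rounding method in approximation algorithms. *SODA*, 2012.
- J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

## Appendix A. Proof of Theorem 3

The adversary's strategy comes from the following known rounding argument (see Section 7).

**Lemma 10.** *Every $z\in[-1,1]^n$ is the mean of a random $y\in\{\pm1\}^n$ that always satisfies $\|F(y-z)\|_\infty\le\rho(F)$. In particular, $Fz\ge nb+\rho(F)\mathbf1$ implies $z\in\operatorname{conv}Y$.*

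*Proof.* Suppose first that all coordinates lie in the grid $-1+2^{1-l}\mathbb Z$, with $l\ge1$. Let $J$ index those outside the coarser grid $-1+2^{2-l}\mathbb Z$, and choose $\chi\in\{\pm1\}^J$ with $\|F_J\chi\|_\infty\le\rho(F)/2$. Add $\pm2^{1-l}\chi$ to these coordinates, using a single fair sign.

This step preserves the mean, stays in the cube, and lands on the coarser grid. It changes $Fz$ by at most $2^{-l}\rho(F)$ in each coordinate. Repeating down to $l=1$ gives a sign vector, with total change at most $\rho(F)$.

For general $z$, approximate by grid points and take a convergent subsequence of the resulting distributions on the finite set $\{\pm1\}^n$. ∎

**Proof of Theorem 3.** Since $Y\subseteq Z$, we have $\operatorname{val}(g^*)\ge V$, so $\operatorname{reg}(g^*)\le W-V$.

(i) Put $\theta=\rho(F)/s$. If $\theta>1$, the first inequality follows from $W\le1$. Otherwise let $z^*$ attain $V$ in (2), and let $\bar y$ witness the headroom. Then $z=(1-\theta)z^*+\theta\bar y$ satisfies $Fz\ge nb+\rho(F)\mathbf1$. Lemma 10 gives $z\in\operatorname{conv}Y$, so $W\le(1-\theta)V+\theta$ by (2). The second inequality follows from (1).

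(ii) We use the theorem of Cook et al. (1986) with zero objective. Let $A$ be an integer matrix with $N$ columns and all subdeterminants at most $\Delta$ in absolute value, and let $h$ be a real vector. If $Ax\le h$ has an integer solution, then every real solution is within $\ell_\infty$ distance $N\Delta$ of an integer solution.

Let $v$ range over the $N\le2^p$ distinct columns of $F$, with multiplicities $n_v$. Put $x_v=\sum_{j:\mathbf x_j=v}(1+z^*_j)/2$. Then
$$0\le x_v\le n_v,\qquad \sum_v x_v\,v\ \ge\ \tfrac12\Big(nb+\sum_v n_v\,v\Big).$$
This system has an integer solution because $Y\ne\emptyset$. Its subdeterminants are at most $p^{p/2}$ by Hadamard's inequality. So it has an integer solution $x'$ with $\|x-x'\|_1\le4^pp^{p/2}$.

For each $v$, give label $+1$ to a uniformly random set of $x'_v$ examples with column $v$, and label the others $-1$. This labeling always lies in $Y$. Its mean has $\ell_1$ norm
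$$\sum_v|2x'_v-n_v|\ \le\ \sum_v|2x_v-n_v|+2\cdot4^pp^{p/2}\ \le\ \|z^*\|_1+2(16p)^{p/2}.$$
Now apply (2). ∎

## Appendix B. Proof of Theorem 4

### B.1 Amplifiers

Call $A\in\{\pm1\}^{r\times r}$ an *amplifier* of order $r$ and gain $L\ge2$ if there are vectors $\mu\ge0$ and $v$ with
$$\mu^\top A=(1,0,\dots,0),\qquad Av=\mathbf1,\qquad\|\mu\|_1=v_1=\|v\|_\infty=L.$$
For such a matrix and any real $w$, the inequality $Au\ge w\mathbf1$ implies $u_1\ge Lw$. One example is the *doubler*
$$A=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&-1&-1&1\end{pmatrix},\qquad\mu=\tfrac12\mathbf1,\quad v=(2,-1,-1,1)^\top,\quad L=2 .$$

Consider amplifiers $A_1,\dots,A_T$ of orders $r_t$ and gains $L_t$. Write $\Lambda_0=1$, $\Lambda_t=L_1\cdots L_t$ and $\Lambda=\Lambda_T$. We call the sequence a *chain of gain $\Lambda$* if $\sum_tr_t\Lambda_t\le12\Lambda$. Its *cost* is $2+\sum_t(r_t+2)$. Any sequence of doublers is a chain.

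**Lemma 11.** *Fix $\varepsilon\in(0,\frac14)$. For large $p$ and any $2\le M\le p^{(1/2-\varepsilon)p}$, there is a chain with gain in $(M/2,M]$ and cost at most $(1-\varepsilon)p$.*

*Proof.* Alon and Vu (1997) prove that the largest absolute entry of the inverse of an invertible $0/1$ matrix of order $m$ can be as large as $m^{(1/2+o(1))m}$. Let $r=\lfloor p/\ln^2p\rfloor$, take such a matrix $Q$ of order $r-1$, and put
$$A=\begin{pmatrix}1&\mathbf1^\top\\-\mathbf1&2Q-\mathbf1\mathbf1^\top\end{pmatrix}.$$
The Schur complement of the top left entry is $2Q$, so $A^{-1}$ contains the block $Q^{-1}/2$.

Permute the columns of $A$ so that the first row of $A^{-1}$ has the largest $\ell_1$ norm, and call that norm $L$. Negate rows of $A$ to make this row of $A^{-1}$ nonnegative. Taking it as $\mu$, with $v=A^{-1}\mathbf1$, shows that $A$ is an amplifier of gain $L$. We have $\ln L\ge(\frac12-o(1))\,r\ln p$, and $L\le r!$ by Cramer's rule.

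Let $j$ be the largest positive integer with $rL^j\le M$, or $0$ if there is none. Use $j$ copies of $A$ followed by $\lfloor\log_2(M/L^j)\rfloor$ doublers. The total gain $\Lambda$ lies in $(M/2,M]$. The copies of $A$ contribute at most $2M\le4\Lambda$ to $\sum_tr_t\Lambda_t$, and the doublers contribute at most $8\Lambda$. Since $M/L^j<rL$, the cost is at most
$$2+(r+2)\frac{\ln M}{\ln L}+6\log_2(r\cdot r!)\ \le\ (1-2\varepsilon+o(1))\,p.\qquad∎$$

### B.2 Building the Ensemble

We first design constraints with coefficients in $\{0,\pm1\}$, and then remove the zeros as follows. Fix a sign vector $e$, and let $e_P$ denote $e$ with the coordinates outside $P$ set to zero. Replace a row $f$ with support $P$ by the *filled row* $f-e_{P^c}$ and the two *guards* $e_{P^c}\pm e_P$. All three are sign vectors, and
$$f=(\text{filled row})+(\text{average of the two guards}).\tag{3}$$
Rows with the same support share their guards.

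**Lemma 12.** *Take $H\in\{\pm1\}^{q\times k}$, a chain of gain $\Lambda$ and cost $m$, a real $S\ge1$, and an integer $N\ge k+110S\Lambda$. There are $F_0\in\{\pm1\}^{(q+m)\times N}$, a vector $z^\circ\in[-1,1]^N$ and a set $B\subseteq[N]$ of even size with the following properties.*

*(a) $F_0z^\circ=S\mathbf1$.*

*(b) Suppose $\max_i(H\xi)_i\ge d$ for all $\xi\in\{\pm1\}^k$, and let $\eta\ge0$. Then every $y\in\{\pm1\}^N$ with $F_0y\ge-\eta\mathbf1$ has $y(B)\ge\Lambda(d-6\eta)$.*

*(c) On the first $k$ columns, $z^\circ$ vanishes and each row of $F_0$ is either constant or a row of $-H$. On the other columns, $F_0$ has at most $m+1$ distinct rows.*

*Proof.* Write $\xi$ for the labels of the first $k$ examples. Divide the other examples as follows.

- Stage $0$ is one block of size $2\lceil3S\rceil$, with label sum $w_0$.
- Stage $t\in[T]$ consists of $r_t$ blocks, each of size $2\lceil3S\Lambda_t\rceil$. Their label sums form the vector $u^t$. Put $w_t=u^t_1$.
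- There is one spare block of size $\lceil S\rceil$.

These blocks use at most $8S+96S\Lambda+2S\le110S\Lambda$ examples. Any remaining examples are padding. Let $B$ be the block whose sum is $w_T$.

Consider the linear forms in the labels
$$w_0-(H\xi)_i\quad(i\le q),\qquad\qquad(A_tu^t)_i-w_{t-1}\quad(t\le T,\ i\le r_t).\tag{4}$$
Their coefficients lie in $\{0,\pm1\}$, and the forms of any one stage have a common support. Choose $e$ to sum to zero on every block of every stage, and to equal $+1$ elsewhere. Let $F_0$ consist of the filled rows of (4) and two guards for each stage. It has $q+m$ rows.

Let $z^\circ$ vanish on the first $k$ examples and on the padding. Make it constant on each block, with sum $S$ on the spare block and
$$w_0=2S,\qquad u^t=(w_{t-1}+2S)\,v^t,$$
where $v^t$ is the vector $v$ of the amplifier $A_t$. Then $\|u^t\|_\infty=w_t$ and $w_t/\Lambda_t=w_{t-1}/\Lambda_{t-1}+2S/\Lambda_{t-1}$. Since $\sum_{t\ge0}1/\Lambda_t\le2$, we get $w_t\le6S\Lambda_t$, so $z^\circ$ lies in the cube.

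Every form in (4) equals $2S$ at $z^\circ$. For each support $P$ we have $e_P^\top z^\circ=0$ and $e_{P^c}^\top z^\circ=S$. This proves (a).

In (b), identity (3) shows that every form in (4) is at least $-2\eta$ at $y$. Hence $w_0\ge d-2\eta$ and $w_t\ge L_t(w_{t-1}-2\eta)$. It follows that
$$w_T/\Lambda\ \ge\ d-2\eta-2\eta\sum_{t<T}1/\Lambda_t\ \ge\ d-6\eta.$$

For (c), note that $e=\mathbf1$ on the first $k$ columns, and that the $q$ filled rows of stage $0$ agree on all other columns. ∎

We turn $F_0$ into an instance with positive $b$. Given an integer $\eta\ge1$, append $2\eta$ *anchors*, which are examples on which every classifier predicts $+1$. Call the resulting matrix $F$, and set $n=N+2\eta$ and $b=(\eta/n)\mathbf1$.

For $|\lambda|\le S$, let $z(\lambda)$ equal $\lambda z^\circ/S$ on the first $N$ examples and $+1$ on the anchors. For a prediction $g$, put $G(g)=\sum_{j\le N}g_jz^\circ_j/S$. By Lemma 12(a),
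$$Fz(\lambda)=nb+(\lambda+\eta)\mathbf1,\qquad g^\top z(\lambda)\le\lambda G(g)+2\eta.\tag{5}$$

**Lemma 13.** *Let $\rho$ satisfy $\max\{\eta,\rho(F)\}\le\rho\le S$. Then:*

*(a) The instance has headroom $S-\rho$.*

*(b) Every $g$ has $n\operatorname{val}(g)\le\rho\,G(g)+2\eta$.*

*(c) Every relaxed optimum has $n\operatorname{val}(g^*)\le4\rho$.*

*(d) If $H$ satisfies the hypothesis of Lemma 12(b) and $\eta\le d/12$, then every $y\in Y$ has $y(B)\ge\Lambda d/2$. Hence $nW\ge\Lambda d/2$.*

*Proof.* For (a), round $z(S)$ by Lemma 10.

For (b), Lemma 10 and (5) give $z(\rho)\in\operatorname{conv}Y$, so $n\operatorname{val}(g)\le g^\top z(\rho)$.

For (c), (5) gives $z(-\eta)\in Z$. Thus $0\le nV\le-\eta G(g^*)+2\eta$, so $G(g^*)\le2$. Now apply (b).

For (d), the anchors contribute at most $2\eta$ to each row, so the first $N$ labels satisfy $F_0y\ge-\eta\mathbf1$. Apply Lemma 12(b). The bound on $W$ follows by predicting $1$ on $B$ and $0$ elsewhere. ∎

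### B.3 Choosing the Parameters

The matrix $H$ comes from the standard probabilistic lower bound on discrepancy.

**Lemma 14.** *Fix $\varepsilon\in(0,\frac14)$. There is $c_1\in(0,1]$ such that, for large $p$ and $n$, some sign matrix $H$ with $q\le\varepsilon p$ rows and $k\le n/16$ columns has $\max_i(H\xi)_i\ge c_1D$ for all $\xi\in\{\pm1\}^k$.*

*Proof.* Set
$$q=\lfloor\varepsilon p\rfloor,\qquad k=\lfloor\min(q,n)/16\rfloor,\qquad t=\min\{k,\lfloor\log_{16}(q/k)\rfloor\}\ge1.$$
Draw $H$ uniformly, and fix $\xi$. Split the columns into $t$ groups of size at least $k/(2t)$.

A sum of $l$ independent signs has fourth moment at most $3l^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt l/2$ with probability at least $3/32>1/16$. So each row independently has $(H\xi)_i\ge\sqrt{kt/8}$ with probability at least $16^{-t}\ge k/q$. All rows fail with probability at most $e^{-k}$. Since $2^ke^{-k}<1$, some $H$ works for every $\xi$.

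Finally, $k=\Theta(\nu)$ and $t=\Omega(\min\{\nu,\log_2(2p/\nu)\})$, with constants depending only on $\varepsilon$. Hence $\sqrt{kt/8}=\Omega(D)$. ∎

**Proof of Theorem 4.** Take $H$ from Lemma 14, and set
$$d=c_1D,\quad\eta=\lfloor d/12\rfloor,\quad\rho=KD,\quad S=s+\rho,\quad M=\min\Big\{\frac n{220S},\ p^{(1/2-\varepsilon)p}\Big\}.$$
The hypotheses give $p,n\ge1/c$, $D\ge c^{-1/2}$ and $S\le Kcn$. So for small enough $c$, Lemmas 11 and 14 apply, $\eta\ge1$, and $M\ge32K/c_1$.

Take the chain of Lemma 11 and put $N=n-2\eta$. Then $N\ge5n/6\ge k+110S\Lambda$, so Lemma 12 applies. The resulting instance has at most $p$ rows, and we repeat rows to reach exactly $p$.

Since $\Lambda>M/2$, we have $\Lambda d\ge16\rho$. By Lemma 13, the instance has headroom $s$, and every relaxed optimum satisfies
$$\operatorname{reg}(g^*)\ge\frac{\Lambda d/2-4\rho}n\ge\frac{\Lambda d}{4n}\ge\frac{c_1DM}{8n}\ge\frac{c_1}{3520K}\min\Big\{1,\frac Ds,\frac{p^{(1/2-\varepsilon)p}}n\Big\}.\qquad∎$$

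## Appendix C. Miscellaneous Proofs

**Proof of Theorem 6.** In (a), $(16p)^{p/2}\le n^{1-\varepsilon/2}$ for large $n$, so Theorem 3(ii) applies.

For (b), start from the instance just constructed, with parameter $\varepsilon/20$, headroom $0$,
$$n_1=2\lfloor\varepsilon n/10\rfloor\ \text{ examples},\qquad p_1=\lceil(2+\varepsilon/2)\ln n/\ln\ln n\rceil\ \text{ classifiers}.$$
Call these examples and their constraints *old*. Let $w^*$ be the minimum of $y(B)$ over hard labelings satisfying the old constraints. For large $n$ we have $p_1^{(1/2-\varepsilon/20)p_1}\ge n$. Hence Lemma 13(d) and the last display give $w^*\ge c'n$, where $c'>0$ depends only on $\varepsilon$.

Let $\bar y$ attain $w^*$. We may take $\bar y=+1$ on the anchors, since raising those labels preserves feasibility. Let $\bar z$ be $+1$ on the anchors and $0$ on the other old examples. It satisfies the old constraints, and $\bar z(B)=0$.

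Fix a constant $T$ with $2^T-1\ge2/c'$. Let $\omega$ be the largest even integer with $\omega(2^T-1)\le n-2n_1-1$. Then $0<\omega\le w^*/2$. Add blocks $C_0,\dots,C_{T-1}$ with $|C_t|=\omega2^t$, and add the constraints
$$y(C_t)-\sum_{i<t}y(C_i)-y(B)\ \ge\ \omega-w^*\qquad(0\le t<T).\tag{6}$$
Write $C=\bigcup_tC_t$. Any hard solution of the old constraints and (6) has $y(C_t)\ge\omega2^t$ by induction, so it equals $+1$ throughout $C$.

Let $y^+$ extend $\bar y$ by $+1$ on $C$, and let $z^-$ extend $\bar z$ by $-1$ on $C$. The left side of (6) equals $\omega-w^*$ at $y^+$ and $-\omega$ at $z^-$. So both vectors satisfy all the constraints.

It remains to make the rows binary and $b$ positive. The old examples split into three sets of even size: $B$, the anchors, and the rest. Choose $e$ orthogonal to $y^+$ on each of these sets and on each $C_t$. Then $e$ is also orthogonal to $z^-$ on each of them. Every constraint's support is a union of these sets.

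Replace each constraint by its filled row, with the same right side, and add the guards with right side $0$. By (3), the new system implies the previous one. By orthogonality, $y^+$ and $z^-$ still satisfy it.

Now append $a=n-n_1-|C|$ all-ones columns, and add $a$ to every right side. The resulting system again implies the previous one, and $y^+$ and $z^-$ satisfy it when extended by $+1$. We have $n_1<a\le n_1+O(1)$, and all earlier right sides were at least $-n_1$, so $b>0$. There are $p_1+2+3T\le p$ rows, and we repeat rows to reach $p$.

At most $\varepsilon n/2$ examples lie outside $C$, and every $y\in Y$ is $+1$ on $C$. Hence $W\ge1-\varepsilon/2$. A relaxed optimum has $g^{*\top}z^-\ge nV\ge0$, so every $y\in Y$ satisfies
$$g^{*\top}y\ \le\ g^{*\top}(y+z^-)\ \le\ \|y+z^-\|_1\ \le\ \varepsilon n.\qquad∎$$

**Proof of Proposition 7.** We first show that any fractional labeling has an unbiased rounding that changes each constraint by at most $3KD$. If $D=n$, independent rounding suffices, because the change is at most $2n$. Otherwise the definition of $D$ gives $D(p,2^ln)\le2^{l/2}D$.

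Suppose all probabilities are multiples of $2^{-l}$, with $l\ge1$. At each example, the number of odd multiples is even and at most $2^l$. Pair them up. To a pair of labels $a,a'$ at example $j$, associate the column $\phi(j,a)-\phi(j,a')\in[-2,2]^p$. There are at most $2^ln$ such columns, so by (1) they have a signed sum of $\ell_\infty$ norm at most $K2^{l/2}D$.

Multiply all these signs by one fair sign, and move mass $2^{-l}$ within each pair in the indicated direction. This preserves the mean, leaves nonnegative multiples of $2^{1-l}$, and changes each constraint by at most $K2^{-l/2}D$. The total over $l\ge1$ is less than $3KD$. General labelings follow by a limit, as in Lemma 10.

Now let $z\in Z$, let $\theta=3KD/s$, and let $\bar y$ witness the headroom. The rounding of $(1-\theta)z+\theta\bar y$ always lies in $Y$. Its expected loss is at least $(1-\theta)\ell(g,z)$, because losses are nonnegative. This proves the first inequality. The second holds because $Y\subseteq Z$. ∎

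**Proof of Proposition 8.** Use variables $g\in[-1,1]^n$ and $\Phi_j(v)$, for $0\le j\le n$ and $v\in\{-j,\dots,j\}^p$. Maximize $\Phi_0(0)$ subject to
$$\Phi_{j-1}(v)\le a\,g_j+\Phi_j(v+a\mathbf x_j)\quad(a=\pm1),\qquad\Phi_n(v)\le0\ \text{ whenever }v\ge nb.$$
Summing along any $y\in Y$ gives $\Phi_0(0)\le n\operatorname{val}(g)$. Equality is attainable for every $g$: set $\Phi_n(v)=0$ for $v\ge nb$ and $\Phi_n(v)=2n$ otherwise, and let each earlier variable equal the smaller of its two upper bounds. So the optimum is $nW$, and any optimal $g$ has zero regret. ∎

**Proof of Theorem 9.** The upper bound is Theorem 3(i).

Charikar, Newman and Nikolov (2011) prove that, for systems of $O(k)$ subsets of $[k]$, it is NP-hard to distinguish the following cases:

- *Balanced:* some $\xi^*\in\{\pm1\}^k$ sums to zero on every set.
- *Unbalanced:* every $\xi\in\{\pm1\}^k$ has $|\xi(E)|\ge d$ on some set $E$, where $d=\lfloor c_0\sqrt k\rfloor$ for an absolute constant $c_0\in(0,1]$.

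By taking two disjoint copies of the system and adjusting $c_0$, we may also assume $\xi^*([k])=0$ in the balanced case. We may assume that $k$ is large.

Let $H$ have the rows $\pm\mathbf1$ and $\pm(2\cdot\mathbf1_E-\mathbf1)$ for all sets $E$, repeated if necessary so that their number $q$ satisfies $k\le q=O(k)$. In the balanced case $H\xi^*=0$. In the unbalanced case, $|\xi(E)|\ge d$ forces $|\xi([k])|\ge d$ or $|2\xi(E)-\xi([k])|\ge d$. Hence $\max_i(H\xi)_i\ge d$ for every $\xi$.

Set
$$n=\lceil(2q)^{1/\alpha}\rceil,\qquad\eta=\lfloor d/12\rfloor,\qquad\rho=\lceil K\sqrt{2q}\,\rceil,\qquad S=\lceil n^\beta\rceil+\rho.$$
Use a chain of $T=O(\log n)$ doublers with gain $\Lambda\in(n/(440S),\,n/(220S)]$, and build the instance of Section B.2 with $N=n-2\eta$. This takes polynomial time. The instance has $q+2+6T\le2q\le n^\alpha$ rows, and it has headroom $n^\beta$ by Lemma 13(a). With absolute constants,
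$$d,\ \eta,\ \rho=\Theta(n^{\alpha/2}),\qquad\Lambda=\Theta(n^{1-\beta}).$$
Suppose an algorithm returns $g$ with $n\operatorname{reg}(g)\le R:=c\,n^{1+\alpha/2-\beta}$. Then $R=O(c\Lambda d)$.

In the unbalanced case, Lemma 13(b) and (d) give $\rho\,G(g)+2\eta\ge\Lambda d/2-R$. For small $c$ and large $k$, it follows that
$$G(g)\ \ge\ \Lambda d/(4\rho).\tag{7}$$

In the balanced case, we claim that $z(-\eta/2)\in\operatorname{conv}Y$. By (5), this point satisfies every constraint with $\eta/2$ to spare. Replace its first $k$ coordinates, which are zero, by $\pm\xi^*$ with a fair sign. By Lemma 12(c), this changes no constraint. On the other columns $F$ has only $O(\log n)$ distinct rows. So Lemma 10 and (1) round those coordinates without bias, with error $O(\sqrt{\log n})\le\eta/2$. This proves the claim.

Since $W\ge0$, the claim and (5) give
$$-R\ \le\ n\operatorname{val}(g)\ \le\ -\eta\,G(g)/2+2\eta.$$
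Therefore $G(g)\le4+2R/\eta=4+O(c\Lambda)$. The right side of (7) is $\Theta(\Lambda)$ and $\Lambda\to\infty$, so (7) fails for a small absolute $c$ and large $k$.

Testing (7) thus distinguishes the two cases in polynomial time, which implies $\mathrm P=\mathrm{NP}$. ∎
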